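\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pE}{\tilde{\mathsf{E}}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\title{One Hyperplane Suffices:\\ Affine-Invariant Clustering of Logconcave Mixtures\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
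\maketitle

\begin{abstract}
We show that a logconcave cluster of weight $w$ in $\R^n$ can be found without labels, in time quasi-polynomial in $n/w$, whenever a hyperplane at polylogarithmically many standard deviations from its mean separates it from the rest of the data. The rest of the data may be arbitrary, and no condition number enters the guarantee. We use this to locate the separation needed for affine-invariant clustering. Suppose that, after some unknown affine transformation, $k$ logconcave components have variance at most one in every direction and means at least $\Delta$ apart. If $\Delta$ exceeds $k$ by a polylogarithmic factor, the mixture can be clustered in quasi-polynomial time. If $\Delta=k^{1-c}$, statistical query algorithms need time $\exp(k^{\Omega(c)})$, even for equal weights. When the covariances agree up to a factor $\kappa$, the threshold becomes $\min\{\sqrt\kappa,k\}$. Our main tool is a way of finding the supporting hyperplanes of a point set that pass close to a logconcave subset of it.
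\end{abstract}

\section{Introduction}
We give an algorithm that finds a logconcave cluster in unlabeled data whenever one hyperplane separates it, with a margin, from everything else. Brubaker and Vempala \cite{BV} proved a statement of this kind for a mixture of two Gaussians and asked whether affine-invariant clustering extends to broader classes of distributions. Here one of the two Gaussians is replaced by any logconcave distribution, and the other by any distribution at all. In particular, the second may be a mixture of many further clusters, which can then be removed one after another.

To see where the information comes from, suppose that the cluster is isotropic, and call a unit vector $e$ \emph{one-sided} if essentially every data point satisfies $e\cdot x\ge -100$. A Gaussian cluster allows no one-sided directions. A cube allows some, but they all lie near sparse vectors. Adding points to the data can only remove directions from this set. We show that every logconcave cluster behaves like these two examples, and that a convex program finds a vector correlated with any given one-sided direction, with non-negligible probability. On the other hand, if a hyperplane cuts the cluster off from the rest, then the error in our current estimate of its normal is one-sided for the points near the estimated hyperplane. So the estimate can be improved again and again.

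Nothing in this argument uses a parametric form for the cluster or an algebraic relation among its moments. It also shows what affine invariance costs. A polylogarithmic separation is enough to cluster $k$ logconcave components when the right coordinates are given. When they are not, a separation of about $k$ guarantees a component that can be cut off by one hyperplane, and we prove a statistical query lower bound just below this level.

\subsection{Previous Work}
Spectral algorithms \cite{VW,KSV,AM} cluster a mixture when the distances between the means exceed the largest standard deviation of the components by a polynomial in $k$ and the inverse minimum weight $1/w$. Higher moments reduce this factor to a polylogarithm in quasi-polynomial time \cite{HL,KSS,DKS18}. The result of Kothari, Steinhardt and Steurer \cite{KSS} needs only a Poincar\'e inequality, and so applies to logconcave components. All of these conditions can be destroyed by a linear change of coordinates.

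The algorithm of \cite{BV} is affine-invariant and runs in polynomial time. For $k>2$ Gaussians it needs affinely independent means, and all components must be thin throughout a $(k-1)$-dimensional subspace. Arbitrary Gaussian mixtures can be learned in polynomial time for fixed $k$ \cite{MV,BSi,BDH,BDJ}, but with an exponent at least linear in $k$. Beyond Gaussians, Jia and Vempala \cite{JV} treat strongly logconcave components, and Cao and Vempala \cite{CV} treat affine images of symmetric product distributions with a slab removed. The sum-of-squares algorithms \cite{BDH,BKR} apply to distributions with certificates of anti-concentration, again with an exponent polynomial in $1/w$.

Some dependence on $k$ in the exponent appears unavoidable. Diakonikolas, Kane and Stewart \cite{DKS17} proved a statistical query lower bound of $n^{\Omega(k)}$ for $k$ parallel pancakes; see also \cite{BRST}. Their outer pancakes have exponentially small weight. Buhai and Steurer \cite{BS} observed that without such weights the direction of the pancakes shows up in moments of logarithmic order. For Gaussians with a common covariance they obtained a partial clustering in quasi-polynomial time, and a full one in special cases such as collinear means. Anderson et al.\ \cite{ABB} cluster Gaussians with a common covariance in time $n^{O(\log^2(1/w))}f(1/w)$, with $f$ triply exponential and a correspondingly large separation. Even for equal weights there is a statistical query lower bound of $n^{\Omega(\log k)}$ \cite{DKK}. These papers are the closest to ours, and our use of one-sided directions is a relative of the observation in \cite{BS}.

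Finding one cluster among arbitrary points is a list-decoding problem. For a Gaussian with unknown covariance, Ivkov and Kothari \cite{IK} solve it in time $n^{\mathrm{poly}(1/w)}$, and \cite{DKL} obtains a coarser estimate, in relative Frobenius norm, in polynomial time.

\subsection{Results}\label{sec:results}
Throughout, $F_1,\dots,F_k$ are logconcave densities on $\R^n$ with mixing weights $w_i\ge w$, where $w$ is given. Fix $\eps,\delta\in(0,1/2)$ and put
\[
\ell=\log\frac{n}{w\eps\delta}+C_0,
\]
where $C_0$ is a large absolute constant. The algorithm draws a sample $X$ of $N=\exp(\ell^{O(1)})$ points and returns at most $2/w$ disjoint subsets of it. Let $X_i$ be the points drawn from $F_i$. We say that $F_i$ is \emph{recovered} if one of the subsets differs from $X_i$ in at most $\eps|X_i|$ points. Running time counts arithmetic operations and eigendecompositions over the reals.

\begin{definition}
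A distribution lies \emph{$\Delta$-deep} in a halfspace if its mean is in the halfspace, at a distance from the boundary of at least $\Delta$ times its standard deviation along the normal.
\end{definition}

We begin with a single cluster.

\begin{theorem}\label{thm:one}
There is an absolute constant $C$ such that the following holds with $\Delta=\ell^C$. Let $F=w_0F_0+w_1F_1$, where $F_0$ is an arbitrary distribution. Suppose that $F_1$ lies $\Delta$-deep in a halfspace $h$ with $F_0(h)\le e^{-\Delta}$. Then with probability $1-\delta$, algorithm \textsc{Peel} recovers $F_1$ in time $\exp(\ell^C)$.
\end{theorem}

The lower bound of \cite{DKK} indicates that polynomial time is out of reach here. Also, one hyperplane should not be replaceable by two. In the hard instance of \cite{DKS17}, the heaviest pancake has weight at least $1/k$ and is cut off from the others by two parallel hyperplanes. Theorem \ref{thm:one} is the case $k=1$ of our main theorem.

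\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds with $\Delta=\ell^C$. Let $F=w_0F_0+\sum_{i=1}^kw_iF_i$, where $w_0\ge0$ and $F_0$ is arbitrary. Suppose that, in some unknown order of the components, there are halfspaces $h_1,\dots,h_k$ such that $F_i$ lies $\Delta$-deep in $h_i$, every $F_j$ with $j>i$ lies $\Delta$-deep in the complement of $h_i$, and $w_0F_0(h_i)\le e^{-\Delta}$. Then with probability $1-\delta$, algorithm \textsc{Peel} recovers all of $F_1,\dots,F_k$ in time $\exp(\ell^C)$.
\end{theorem}

The means may be affinely dependent, $k$ may be much larger than $n$, and the shapes of the components may be unrelated. We next turn to the affine-invariant form of the classical pairwise condition. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $F_i$.

\begin{definition}
A mixture $\sum_{i=1}^kw_iF_i$ is \emph{$(\Delta,\kappa)$-separated} if there is a positive definite matrix $\Sigma$, unknown to the algorithm, such that for all $i\ne j$,
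\[
\Sigma/\kappa\preceq\Sigma_i\preceq\Sigma
\quad\mbox{and}\quad
\|\Sigma^{-1/2}(\mu_i-\mu_j)\|\ge\Delta .
\]
We allow $\kappa=\infty$.
\end{definition}

With $\kappa=\infty$, this says just that the mixture is separated in the classical sense in some system of coordinates.

\begin{theorem}\label{thm:sep}
There is an absolute constant $C$ and an algorithm with the following guarantee. If a mixture of $k$ logconcave densities is $(\Delta,\kappa)$-separated with
\[
\Delta\ge\ell^C\min\{\sqrt\kappa,\,k\},
\]
then with probability $1-\delta$ the algorithm recovers every component in time $\exp(\ell^C)$.
\end{theorem}

Both terms in the minimum are needed. A statistical query of tolerance $\tau$ returns, to within $\tau$, the expectation of a chosen function with values in $[-1,1]$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all $k$, all even $n\ge C\log k$ and all $1\le\Delta\le k/n^{13}$. There is a family of $(\Delta,Cn^2\Delta^2)$-separated mixtures of $k$ logconcave densities in $\R^n$, with equal weights, on which every algorithm making at most $e^{n/C}$ statistical queries of tolerance $e^{-n/C}$ fails. That is, for some member of the family, with probability at least $1/2$ the algorithm does not output a partition of $\R^n$ into $k$ parts with classification error at most $1/4$.
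\end{theorem}

Taking $n\approx k^{c/13}$ gives the bound in the abstract. Taking $n$ to be a large power of $\log k$ shows that, for statistical query algorithms with the running time of Theorem \ref{thm:sep}, the separation in that theorem is optimal up to polylogarithmic factors. We have not tried to optimize the powers of $\ell$.

\section{Algorithm}
We append a coordinate equal to $1$ to every point. Thus points lie in $\R^d$ with $d=n+1$, and affine functions become linear. The second moment matrix $M_i=\E_{F_i}[xx^T]$ then records both the mean and the covariance of $F_i$. An \emph{ellipsoid} is a positive definite matrix $H$. It \emph{encloses} $F_i$ if $M_i\preceq H$, and its width in direction $v$ is $\|v\|_H=(v^THv)^{1/2}$. To work \emph{in the coordinates of $H$} is to apply $H^{-1/2}$ to all points.

The algorithm has three parts. The first produces a list of ellipsoids, one of which encloses the next component and is thin in the direction that separates it from the rest. The second, $\textsc{Cut}(Y,H)$, turns an ellipsoid into a subset of a point set $Y$. It builds a norm $\bar\psi$ from $H$ and the data and outputs $\{x\in Y:\bar\psi(x)\le L_2\}$. The \emph{shell} of this output is the region $L_2/3<\bar\psi\le L_2$. The third part tests for a nearly empty shell, which certifies that no component has been cut. The parameters $L_2$ and $\eta$ and the details of \textsc{Cut} are given in Section \ref{sec:prelim}.

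\begin{algorithm}
\caption{Peel}
Input: A sample $X$ of $N$ points, scalars $w,\eps,\delta$. Initialization: one cell, equal to $X$.
\begin{enumerate}
\item (Ellipsoids) For each cell $Y$ with at least $wN/2$ points, compute the list of ellipsoids of Theorem \ref{thm:list}.
\item (Refitting) For each $H$ in the list, choose $\lceil e^{4\ell}\rceil$ random points of $\textsc{Cut}(Y,H)$ and let $H'$ be twice their second moment matrix. Repeat this $O(\ell)$ times.
\item (Gap Test) For each $H'$, compute $S=\textsc{Cut}(X,H')$. Accept $S$ if its shell contains at most $5\eta N/w$ points of $X$.
\item (Recursion) If an accepted set divides a cell into two parts of at least $\eps wN/4$ points each, split that cell and return to step 1. Otherwise output the cells with at least $wN/2$ points.
\end{enumerate}
\end{algorithm}

\subsection{Parallel Pancakes}
Consider $k$ equally spaced, equally weighted pancakes with unit normal $v$, in isotropic position, and measure heights from the lowest one. The gaps have width about $1/k$, and polynomials of polylogarithmic degree cannot resolve them. What such polynomials do detect is that no point has negative height. This yields an estimate $\hat v$ with error $s=\|v-\hat v\|$ slightly below $1$.

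Now keep only the points with $|\hat v\cdot x|=O(s)$. Nearly all of the lowest pancake survives, so its weight does not drop. Every surviving point has $v\cdot x\gtrsim0$, and hence $(v-\hat v)\cdot x\ge-O(s)$. The normalized error is therefore one-sided, with the same constants at every scale $s$. Polylogarithmically many repetitions make $s$ smaller than the gaps. This would fail for a pancake in the middle of the stack, where the points that stray into the slab come from both sides.

\subsection{Overview of Analysis}
Section \ref{sec:prelim} collects facts about logconcave distributions and sets up a filter and a rounding lemma. Section \ref{sec:find} first finds an ellipsoid that fits the target component in all but polylogarithmically many directions. It then carries out the argument above in the coordinates of that ellipsoid. Section \ref{sec:recursion} removes the dependence on condition numbers and proves Theorems \ref{thm:main} and \ref{thm:sep}. Section \ref{sec:lower} proves Theorem \ref{thm:lower}.

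Several devices are borrowed. The bound on pseudo-moments from a Poincar\'e inequality follows \cite{KSS}. Rounding by Gaussian contractions follows Barak, Kelner and Steurer \cite{BKS}. Choosing a pseudo-expectation of least norm comes from list-decodable regression \cite{KKK,RY}. Filtering, and splitting into overlapping subsets, come from \cite{DKS18}. Restricting to a shrinking slab is familiar from learning halfspaces with labels \cite{ABL}.

\section{Preliminaries}\label{sec:prelim}
The letters $c,C$ denote absolute constants whose values may change. The quantities $\Lambda,t_0,B,A,r,t_1$ introduced below are all $\ell^{O(1)}$. Each depends only on $\ell$, $d$ and those before it, and $t_0\le t_1$. After them we set
\[
\zeta=(4d)^{-t_1},\qquad \eta=e^{-20\ell}\zeta,\qquad t_2=\lceil\log(1/\eta)\rceil,\qquad \rho=Ct_2,\qquad L_2=C\Lambda t_2^{3/2},
\]
and finally choose $N$ and $\Delta$.

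We say that an object \emph{can be guessed} if a randomized procedure produces it with probability at least $\exp(-\ell^{O(1)})$ in time $\exp(\ell^{O(1)})$. A chain of $\ell^{O(1)}$ guesses is again a guess. We can guess when to stop such a chain, and we can guess any number in the range $\exp(\pm\ell^{O(1)})$ to within a factor of two. Independent repetition turns a guess into a list that contains a correct answer with probability $1-e^{-6\ell}/N$. A run that exceeds its time bound, or meets a singular matrix, is abandoned.

\subsection{Logconcave Distributions}
In the next three facts $x$ is a logconcave random vector in $\R^d$, possibly supported on an affine subspace. The number $\Lambda\ge1$ is a fixed power of $C\log(2d)$, large enough for Facts \ref{fact:poincare} and \ref{fact:compare}.

\begin{fact}[\cite{LS,Gue}]\label{fact:borell}
For every seminorm $\psi$, every $a>0$ and every $s\ge1$,
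\[
\Prob[\psi(x)>sa]\le\Prob[\psi(x)>a]^{(s+1)/2}.
\]
Consequently, if $\E\psi(x)>0$, then for all $s>0$ we have $\Prob[\psi(x)>s\,\E\psi(x)]\le Ce^{-cs}$ and $\Prob[\psi(x)\le s(\E\psi(x)^2)^{1/2}]\le Cs$.
\end{fact}

\begin{fact}[Klartag \cite{Kla}]\label{fact:poincare}
If $\Cov x\preceq I$, then $\Var f(x)\le\Lambda\,\E\|\nabla f(x)\|^2$ for every locally Lipschitz $f$.
\end{fact}

A dimension-free constant has recently been obtained (see \cite{BKL}), but we do not need it. A \emph{gauge} is a nonnegative, convex, positively homogeneous function. It need not be symmetric.

\begin{fact}[Eldan and Lehec \cite{EL}; Bizeul and Klartag \cite{BK}]\label{fact:compare}
Let $G\sim N(0,\Cov x)$. For every seminorm $\psi$ and every gauge $g$,
\[
\E\psi(x-\E x)\le\Lambda\,\E\psi(G)\quad\mbox{and}\quad \E g(G)\le\Lambda\,\E g(x-\E x).
\]
\end{fact}

The first inequality is from \cite{EL} and the second from \cite{BK}; in both, the polylogarithmic value of the constant uses \cite{Kla}. The second inequality is the reason that a logconcave cluster has few one-sided directions.

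\subsection{Pseudo-Moments and the Filter}
A \emph{pseudo-expectation} of degree $2t$, where $t\ge2$, is a linear functional $\pE$ on polynomials in a vector $u$ of degree at most $2t$ such that
\[
\pE1=1,\qquad \pE p^2\ge0\ \ (\deg p\le t),\qquad \pE(\|u\|^2-1)p=0\ \ (\deg p\le 2t-2).
\]
Evaluation at a unit vector is an example. Write $T_j=\pE u^{\otimes j}$. The Cauchy--Schwarz inequality, applied to each entry, gives $\|T_j\|_F\le1$.

For vector-valued $f$ affine in $u$, the second derivative of $\|f\|^{2t}$ along any line of such functions is a sum of squares in $u$. Hence $(\pE\|f\|^{2t})^{1/2t}$ is a seminorm in $f$. In particular,
\[
\psi(x)=\big(\pE(u\cdot x)^{2t}\big)^{1/2t}=\ip{T_{2t}}{x^{\otimes2t}}^{1/2t}
\]
is a seminorm with $\psi(x)\le\|x\|$. We call it a \emph{moment seminorm} of degree $2t$.

\begin{lemma}\label{lem:moments}
Let $x$ be logconcave with $\E xx^T=M\preceq I$, and let $\psi$ be a moment seminorm of degree $2t$.
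\begin{enumerate}
\item[(i)] If $\psi$ is defined on $\R^d$, then $\E\psi(x)\le3\Lambda\sqrt t$.
\item[(ii)] If $\psi$ is defined on $\R^{d\times d}$ and $t$ is odd, then $\E\psi(xx^T-M)\le16\Lambda t^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a standard Gaussian $Z$ we have $\E\psi(Z)^{2t}=(2t-1)!!\le(2t)^t$. Since $\|\E x\|\le1$ and $\Cov x\preceq I$, part (i) follows from Fact \ref{fact:compare} and Jensen's inequality.

For (ii), let $f(u,x)$ be vector-valued, linear in $u$ and polynomial in $x$, and put $[f]=(\E\,\pE\|f\|^{2t})^{1/2t}$. With gradients taken in $x$, we claim that
\begin{equation}\label{eq:poincare}
[f-\E f]\le2t\sqrt\Lambda\,[\nabla f].
\end{equation}
Let $x'$ be an independent copy of $x$ and $g=f(u,x)-f(u,x')$. Then $[f-\E f]\le[g]$ and $[\nabla g]\le2[\nabla f]$. As $t$ is odd, $g^{\otimes t}$ has mean zero. The pair $(x,x')$ satisfies the Poincar\'e inequality with the same constant as $x$. We apply it coordinatewise, in a basis that diagonalizes the positive semidefinite form $p\mapsto\pE p^2$, to get
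\[
[g]^{2t}\le\Lambda\,\E\,\pE\|\nabla(g^{\otimes t})\|^2\le\E\,\pE\,a^{t-1}b,
\qquad a=\|g\|^2,\quad b=\Lambda t^2\|\nabla g\|^2 .
\]
The polynomial $(t-1)a^t+b^t-ta^{t-1}b=(a-b)^2\sum_{j=0}^{t-2}(j+1)a^jb^{t-2-j}$ is a sum of squares in $u$. Hence $[g]^{2t}\le\E\,\pE b^t$, which proves (\ref{eq:poincare}).

Now regard $u$ as a matrix and take $f=x^Tux$. Then $\E\nabla f=(u+u^T)\E x$ and $\nabla^2f=u+u^T$. The squared norm of each is $4\|u\|^2$ minus a sum of squares, so $[\E\nabla f]\le2$ and $[\nabla^2f]\le2$. Two applications of (\ref{eq:poincare}) give $[f-\E f]\le2t\sqrt\Lambda\,(2+4t\sqrt\Lambda)\le16\Lambda t^2$.
\end{proof}

The next lemma finds one seminorm whose ball controls the moments in every direction.

\begin{lemma}[Filter]\label{lem:filter}
Given $t$, $L>0$ and a set $Y$ of at most $N$ points, we can compute a moment seminorm $\psi$ of degree $2t$ such that for every unit vector $e$,
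\[
\sum_{x\in Y:\ \psi(x)\le L}(e\cdot x)^{2t}\le3NL^{2t}.
\]
\end{lemma}
\begin{proof}
Maximize the concave function $\sum_{x\in Y}\log(L^{2t}+\pE(u\cdot x)^{2t})$ over pseudo-expectations, accurately enough that its derivative toward any other pseudo-expectation is at most $N/2$. Moving toward evaluation at $e$, we get
\[
\sum_{x\in Y}\frac{(e\cdot x)^{2t}}{L^{2t}+\psi(x)^{2t}}\le\frac N2+\sum_{x\in Y}\frac{\psi(x)^{2t}}{L^{2t}+\psi(x)^{2t}}\le\frac{3N}2 .
\]
When $\psi(x)\le L$, the denominator is at most $2L^{2t}$.
\end{proof}

Whenever we use this program, or the one in Section \ref{sec:support}, its degree is $\ell^{O(1)}$, and its data and inverse accuracy are bounded by $\exp(\ell^{O(1)})$. The ellipsoid method therefore solves it in time $\exp(\ell^{O(1)})$.

The \emph{truncated filter} first discards the points with $\|x\|>L\sqrt d$, then applies Lemma \ref{lem:filter}, and returns the norm $\bar\psi(x)=\max\{\psi(x),\|x\|/\sqrt d\}$. The conclusion of Lemma \ref{lem:filter} holds for $\bar\psi$, and in the setting of Lemma \ref{lem:moments} we have $\E\bar\psi(x)\le4\Lambda\sqrt t$. The procedure $\textsc{Cut}(Y,H)$ is the truncated filter in the coordinates of $H$, with $t=t_2$ and $L=L_2$. Fact \ref{fact:borell} and Lemma \ref{lem:filter} immediately give the following.

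\begin{lemma}\label{lem:cut}
Let $\bar\psi$ be the norm computed by $\textsc{Cut}(Y,H)$. Every logconcave distribution enclosed by $H$ has mass at most $\eta$ in $\{\bar\psi>L_2/3\}$. For every $v\neq0$, at most $\eta N$ points of the output satisfy $|v\cdot x|\ge2L_2\|v\|_H$.
\end{lemma}

\subsection{Sample Convergence}
A finite set is \emph{$\gamma$-representative} of a distribution if, for all polynomials $p,q$ of degree at most $4t_2$, its fraction of points in $\{p\le0,\ q\le0\}$ is within $\gamma$ of the probability of that region. This notion does not depend on the coordinates, and it covers regions chosen after seeing the data.

\begin{lemma}\label{lem:sample}
For a suitable $N=\exp(\ell^{O(1)})$, with probability $1-\delta/4$ the following hold for every $i\ge1$.
\begin{enumerate}
\item[(i)] $X_i$ has at least $0.9wN$ points and is $\eta$-representative of $F_i$.
\item[(ii)] $x^TM_i^{-1}x\le e^{2\ell}$ for all $x\in X_i$.
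\item[(iii)] At least $90\%$ of the subsets of $X_i$ of size $\lceil e^{4\ell}\rceil$ have second moment matrix between $M_i/2$ and $3M_i/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The regions in question have VC dimension $d^{O(t_2)}$, which with the Chernoff bound gives (i). By Fact \ref{fact:borell}, with probability $1-\delta/20$ all points have $\|M_i^{-1/2}x\|\le C\sqrt d\log(N/\delta)\le e^\ell$. For (iii), work in the coordinates of $M_i$. The second moment matrix of $m$ independent points has expected squared Frobenius distance at most $Cd^2/m$ from $I$. The expected fraction of bad subsets is thus at most $Cd^2e^{-4\ell}\le\delta w/200$, and Markov's inequality applies.
\end{proof}

\subsection{Rounding Lemma}
\begin{lemma}\label{lem:round}
Let $T$ be a tensor of order $j$ with $\|T\|_F\le1$. Let $e$ be an unknown unit vector with $\ip{T}{e^{\otimes j}}\ge\theta^j$, where $0<\theta\le1$. From $T$ we can sample a unit vector $u$ such that $u\cdot e\ge\theta/2$ with probability at least $\exp(-Cj/\theta^2)$.
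\end{lemma}
\begin{proof}
Choose one of the $j$ slots of $T$ at random, and fill the others with independent standard Gaussian vectors. Normalize the resulting vector $y$ and give it a random sign.

For the analysis, put $s=\sqrt2/\theta$ and
\[
b_i=\E\,T(g_1+se,\dots,g_i+se,g_{i+1},\dots,g_j)^2 .
\]
Then $0<b_0=\|T\|_F^2\le1$, while $b_j\ge(s\theta)^{2j}=2^j$ by Jensen's inequality. If slot $i$ is left open and the earlier slots are shifted by $se$, then $b_{i-1}=\E\|y\|^2$ and $b_i=b_{i-1}+s^2\E(y\cdot e)^2$. Choose $i$ with $b_i\ge2b_{i-1}$, so that $\E(y\cdot e)^2\ge\theta^2\E\|y\|^2/2>0$.

Let $p$ be the probability, under the shifted law, that $(y\cdot e)^2>\theta^2\|y\|^2/4$. By Cauchy--Schwarz and Gaussian hypercontractivity,
\[
\tfrac14\theta^2\,\E\|y\|^2\le\sqrt{p\,\E\|y\|^4}\le3^j\sqrt p\;\E\|y\|^2 .
\]
The density of the shifted law with respect to the unshifted one has second moment at most $e^{js^2}$. So the same event has unshifted probability at least $p^2e^{-js^2}$.
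\end{proof}

\section{Finding a Thin Enclosing Ellipsoid}\label{sec:find}
In this section $\pi$ is a logconcave distribution with nonsingular second moment matrix $M$. The set $Y$ has at most $N$ points, and it contains an unknown set $Y_*$ of at least $wN/4$ points that is $10^{-3}$-representative of $\pi$. The other points are arbitrary. We let $t_0$ be the least odd integer above $\ell$.

The two main lemmas are as follows. The first needs no separation at all.

\begin{lemma}[Enclosing Ellipsoid]\label{lem:enclose}
There are $A,r=\ell^{O(1)}$ and $\Gamma=\exp(\ell^{O(1)})$, all at least $1$, with the following property. Given $H_0\succeq M$, we can guess $H\preceq\Gamma H_0$ such that
\[
M\preceq H\preceq4AM+2^{-\ell^3}H_0+R
\]
for some positive semidefinite $R$ of rank at most $r$.
\end{lemma}

The term $R$ accounts for a few directions in which $\pi$ may be much thinner than $H$. The separating direction may be among them, and the second lemma is what finds it.

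\begin{lemma}[One-Sided Directions]\label{lem:support}
There is $t_1=\ell^{O(1)}$ with the following property. Suppose that $M\preceq I$, and that $u^TMu\ge\|u\|^2/(8A)$ on a subspace of codimension at most $r$. Let $Y'\subseteq Y$ contain $99\%$ of $Y_*$. Let $e$ be an unknown unit vector such that $e\cdot x\ge-81$ for all but $\zeta N$ points of $Y'$, where $\zeta=(4d)^{-t_1}$. Then from $Y'$ we can guess a unit vector $u$ with $u\cdot e\ge1/(64t_1^2)$.
\end{lemma}

\subsection{Enclosing Ellipsoid}
Both steps in the proof of Lemma \ref{lem:enclose} run the filter with a threshold that is too small. The filter must then reject a typical point of $\pi$, and the seminorm that does so reveals something about $\pi$.

\begin{claim}\label{claim:mean}
Let $B=32000\Lambda t_0^2$. If $M\preceq I$, we can guess $\hat M$ with $\|\hat M-M\|_F\le B$. If $\Cov\pi\preceq I$, we can guess the mean of $\pi$ to within distance $B$.
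\end{claim}
\begin{proof}
Let $y=xx^T$ in the first case and $y=x$ in the second, and let $\bar y=\E_\pi y$. By Lemma \ref{lem:moments}, $\E\psi(y-\bar y)\le B/2000$ for every moment seminorm of degree $2t_0$. We start from an estimate $\hat y$ within $2\sqrt d$ of $\bar y$, namely $0$ in the first case and a guessed point of $Y$ in the second.

Suppose that $D=\|\bar y-\hat y\|>B$, and let $e=(\bar y-\hat y)/D$. Guess $L\in[D/4,D/2]$ and apply Lemma \ref{lem:filter} to the points $y-\hat y$ with $t=t_0$. By Markov's inequality, at least $90\%$ of $Y_*$ satisfy both $\psi(y-\bar y)\le D/20$ and $|e\cdot(y-\bar y)|\le D/20$. These points have $e\cdot(y-\hat y)\ge1.9L$. Since $0.9|Y_*|\,1.9^{2t_0}>3N$, one of them has $\psi(y-\hat y)>L$. Therefore $\psi(\bar y-\hat y)\ge D/5$, that is, $\psi(e)\ge1/5$.

By Lemma \ref{lem:round} we can guess a unit vector $u$ with $u\cdot e\ge1/10$. Adding $(L/5)u$ to $\hat y$ multiplies $D^2$ by at most $1-1/200$. So $O(\ell)$ steps suffice.
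\end{proof}

An error that is small in Frobenius norm can still have a few large eigenvalues. The next claim removes them. It is important that $A$ does not depend on $\beta$.

\begin{claim}\label{claim:spikes}
Let $A=C\Lambda^2t_0$ and $1\le\beta\le\ell^{O(1)}$. If $M\preceq I+E$ with $\|E\|_F\le\beta$, we can guess an orthogonal projection $P$ with $\rank(I-P)=O(\beta^6)$ and $PMP\preceq AI$.
\end{claim}
\begin{proof}
Let $Q$ project onto the eigenvectors of $M$ with eigenvalue above $2$. Then $\rank Q\le\beta^2$ and $\tr(QM)\le2\beta^2$. Put $\theta=1/(15\beta)$ and $L=1000\Lambda\sqrt{t_0}$. We start with $P=I$ and track $\tr(PQ)$.

Suppose that some unit vector $e_0$ in the range of $P$ has $e_0^TMe_0>A$. Apply Lemma \ref{lem:filter} to the points $Px$ with $t=t_0$. Each of the events
\[
|e_0\cdot x|>2L,\qquad\psi(P(I-Q)x)\le L/2,\qquad\|Qx\|\le1/\theta
\]
has probability at least $0.99$ under $\pi$. This follows from Fact \ref{fact:borell}, Lemma \ref{lem:moments}(i) and Markov's inequality. So $90\%$ of $Y_*$ satisfy all three, and as before one such point has $\psi(Px)>L$. For this point, $\|PQx\|\ge\psi(PQx)\ge1$. Hence $e=PQx/\|PQx\|$ has $\psi(e)\ge\theta$.

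Guess a unit vector $u$ with $u\cdot e\ge\theta/2$. After projecting and normalizing, we may assume $u=Pu$. Then $u\cdot Qx=u\cdot PQx\ge\theta/2$, so $\|Qu\|\ge\theta^2/2$. Replacing $P$ by $P-uu^T$ lowers $\tr(PQ)$ by at least $\theta^4/4$. This can happen only $O(\beta^6)$ times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:enclose}]
We describe one round, which starts from $H\succeq M$. Work in the coordinates of $H$. Guess $\hat M$ by Claim \ref{claim:mean} and project it onto the positive semidefinite cone, which does not increase its error. Let
\[
J=\hat M+\frac{I}{8A},\qquad\beta=8AB .
\]
We have $M\preceq J+(M-\hat M)$. So in the coordinates of $J$, Claim \ref{claim:spikes} applies, and its projection satisfies
\[
M\preceq2PMP+2(I-P)M(I-P)\preceq2AI+2(1+\beta)(I-P).
\]
Let $H^+$ be the right-hand side, written back in the coordinates of $H$. Then $M\preceq H^+\preceq\ell^{O(1)}H$, and $H^+$ is $2AJ$ plus a positive semidefinite matrix of rank $O(\beta^6)$. At most $\beta^2$ eigenvalues of $\hat M-M$ exceed $1/(8A)$. Therefore
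\[
H^+\preceq2AM+\tfrac12H+R^+,\qquad R^+\succeq0,\quad\rank R^+=O(\beta^6).
\]
Starting from $H_0$ and performing $\lceil\ell^3\rceil$ rounds proves the lemma.
\end{proof}

\subsection{One-Sided Directions}\label{sec:support}
We write down a linear constraint on pseudo-expectations that evaluation at $e$ satisfies. Logconcavity will imply that no solution of the constraint has uniformly small moment tensors. The solution of least norm must then correlate with every other solution, including $e$.

\begin{proof}[Proof of Lemma \ref{lem:support}]
Write $t=t_1$, $a=81$ and $L=400\Lambda\sqrt t$. Apply the truncated filter to $Y'$, and let $Y''$ be the points of $Y'$ with $\bar\psi\le L$. It contains at least $90\%$ of $Y_*$. Call a pseudo-expectation of degree $2t$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
\sum_{x\in Y''}\pE(L-u\cdot x)^{2t}\le6N(L+a)^{2t}.
\end{equation}
Evaluation at $e$ is feasible, with room to spare. The points with $-a\le e\cdot x\le L$ contribute at most $N(L+a)^{2t}$. Those with $e\cdot x>L$ contribute at most $3NL^{2t}$, by Lemma \ref{lem:filter}. The others contribute at most $\zeta N(2L\sqrt d)^{2t}=NL^{2t}$.

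\begin{claim}\label{claim:large}
If $t$ is a sufficiently large power of $\ell$, every feasible pseudo-expectation has
\[
\sum_{j=1}^{2t}t^{2j}\|T_j\|_F^2\ge\frac18 .
\]
\end{claim}

Assuming the claim, minimize this sum over feasible pseudo-expectations. The first-order condition in the direction of evaluation at $e$, with an allowance of $1/16$ for numerical error, gives
\[
\sum_{j=1}^{2t}t^{2j}\ip{T_j}{e^{\otimes j}}\ge\sum_{j=1}^{2t}t^{2j}\|T_j\|_F^2-\frac1{16}\ge\frac1{16}.
\]
Some term on the left is at least $2^{-j}/16$. For this $j$ we have $\ip{T_j}{e^{\otimes j}}\ge(32t^2)^{-j}$. Guess $j$ and apply Lemma \ref{lem:round}.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:large}]
Define
\[
f(x)=\big(\pE(L-u\cdot x)^{2t}\big)^{1/2t},\qquad h(x)=\max\{f(x)-L,\,0\}.
\]
Both functions are convex and $1$-Lipschitz, and $h(0)=0$. We show that $h$ is typically small under $\pi$, transfer this to a Gaussian, and compare with the exact Gaussian mean of $f^{2t}$.

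By (\ref{eq:feasible}), at most $wN/40\le|Y_*|/10$ points of $Y''$ have $f>(L+a)(240/w)^{1/2t}$. This threshold is at most $(L+a)(1+\ell/t)$, which is at most $L+a+1$ for large $t$, since $L$ grows only as $\sqrt t$. Thus $h$ has a median at most $a+1$ under $\pi$. The mean $\mu$ of $\pi$ has norm at most $1$, so Fact \ref{fact:poincare} gives
\[
\E_\pi h(x-\mu)\le b:=a+2+\sqrt\Lambda .
\]

Let $g$ be the gauge of the convex set $\{h\le b\}$. Convexity of $h$ gives $g\le1+h/b$, and hence $\E_\pi g(x-\mu)\le2$. For $G\sim N(0,\Cov\pi)$, Fact \ref{fact:compare} now shows that $g(G)\le4\Lambda$ with probability at least $1/2$. So $h(G/(4\Lambda))$ has a median at most $b$, and by the Gaussian Poincar\'e inequality its mean is at most $b+1$.

All but $r+1$ eigenvalues of $\Cov\pi$ are at least $1/(8A)$. Let $P$ project onto the corresponding eigenvectors, let $Z$ be a standard Gaussian in $\R^d$, and put $\gamma=1/(4\Lambda\sqrt{8A})$. Jensen's inequality gives $\E h(\gamma PZ)\le b+1$. Since $h$ is $1$-Lipschitz, $\E h(\gamma Z)\le b':=b+1+\sqrt{r+1}$. Therefore the polynomial $\Phi(Z)=f(\gamma Z)^{2t}$ satisfies
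\begin{equation}\label{eq:median}
\Phi(Z)\le(L+2b')^{2t}\le L^{2t}e^{4b'\sqrt t}\quad\mbox{with probability at least }1/2 .
\end{equation}

Expand $(L-\gamma s)^{2t}=\sum_jc_j\,\mathrm{He}_j(s)/\sqrt{j!}$ in Hermite polynomials. Modulo $\|u\|^2-1$, the polynomial $\mathrm{He}_j(u\cdot Z)$ is the inner product of $u^{\otimes j}$ with the $j$th Hermite tensor of $Z$. Hence
\begin{equation}\label{eq:hermite}
\E\Phi=c_0,\qquad\Var\Phi=\sum_{j=1}^{2t}c_j^2\|T_j\|_F^2 .
\end{equation}
For a standard Gaussian $s$ we have $c_0=\E(L-\gamma s)^{2t}\ge L^{2t}$. Integration by parts and H\"older's inequality give
\[
|c_j|\le(2t\gamma)^j\,\E|L-\gamma s|^{2t-j}\le(2t\gamma/L)^jc_0\le t^jc_0 .
\]
To bound $c_0$ from below, let $y=\gamma t/(2L)$. For large $t$ we have $y\ge2$, so $\Prob[s\le-y]\ge e^{-y^2}$. As $\gamma y/L\le1$,
\[
c_0\ge L^{2t}(1+\gamma y/L)^{2t}e^{-y^2}\ge L^{2t}e^{y^2}=L^{2t}\exp\left(\frac{\gamma^2t}{(800\Lambda)^2}\right).
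\]
Neither $b'$ nor $\gamma$ depends on $t$. So for a large enough $t=\ell^{O(1)}$, this is at least twice the bound in (\ref{eq:median}). Then $\Var\Phi\ge c_0^2/8$, and the claim follows from (\ref{eq:hermite}).
\end{proof}

\subsection{Localization}
We now combine the two lemmas. By Fact \ref{fact:borell}, for every $u$ at least half of $Y_*$ satisfies $|u\cdot x|\ge c\|u\|_M$. Hence
\[
H_0=\frac{C}{wN}\sum_{x\in Y}xx^T
\]
encloses $\pi$. Put $m=\lceil4\ell\rceil$ and $\tau=e^{-4\ell(m+2)}$. Call $u$ a \emph{flat direction} of $Y$ if $\|u\|_{H_0}=1$ and at least $wN/8$ points of $Y$ have $|u\cdot x|\le\tau$. This can be checked from the data. By Chebyshev's inequality, any $u$ with $\|u\|_M\le(\tau/10)\|u\|_{H_0}$ is flat after normalization.

Suppose that $v$ is an unknown vector such that
\begin{equation}\label{eq:v}
\|v\|_M\le1,\qquad v\cdot x\ge-\rho\ \mbox{ for all but $\zeta N$ points of }Y.
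\end{equation}
Our goal is an ellipsoid $H$ with
\begin{equation}\label{eq:goal}
\|v\|_H\le10\rho,\qquad M\preceq H\preceq40AM+R,\qquad R\succeq0,\quad\rank R\le r .
\end{equation}

\begin{proposition}\label{prop:node}
We can guess either a flat direction of $Y$ or an ellipsoid satisfying (\ref{eq:goal}).
\end{proposition}
\begin{proof}
Guess $H$ as in Lemma \ref{lem:enclose}. If $H\not\succeq(\tau^2/100)H_0$, an eigenvector computation gives a flat direction. Otherwise $2^{-\ell^3}H_0\preceq H/2$, and so $H\preceq8AM+2R$. We work in the coordinates of $H$, where the hypotheses of Lemma \ref{lem:support} on $M$ hold. If $\|v\|\le\rho$, then $H$ already satisfies (\ref{eq:goal}). Otherwise put
\[
\bar v=\frac{v}{\|v\|},\qquad s_1=\frac{\rho}{\|v\|},\qquad s_2=\frac{\tau}{40\sqrt\Gamma}.
\]

Start with $\hat v=0$. Suppose that $s=\|\bar v-\hat v\|>\max\{s_1,s_2\}$, and let $e=(\bar v-\hat v)/s$. Then $\|\hat v\|_M\le s_1+s\le2s$. Guess $\hat s\in[s,2s]$. The set
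\[
Y'=\{x\in Y:|\hat v\cdot x|\le40\hat s\}
\]
contains $99\%$ of $Y_*$. All but $\zeta N$ of its points satisfy $e\cdot x\ge-(s_1+80s)/s\ge-81$. Lemma \ref{lem:support} provides $u$ with $u\cdot e\ge\theta:=1/(64t_1^2)$. Adding $(\theta\hat s/2)u$ to $\hat v$ multiplies $s^2$ by at most $1-\theta^2/2$. After $\ell^{O(1)}$ steps, $s\le\max\{s_1,s_2\}$.

If $s_1<s_2$, then $\|\hat v\|_M\le2s_2$ and $\|\hat v\|_{H_0}\ge1/(2\sqrt\Gamma)$, so $\hat v$ gives a flat direction. If $s_1\ge s_2$, guess $\hat s\in[s_1,2s_1]$ and set $W=I+\hat v\hat v^T/\hat s^2$. Since $\|\hat v\|_M\le2\hat s$, we have $M^{1/2}WM^{1/2}\preceq5I$, and therefore $M\preceq5W^{-1}\preceq5I$. Moreover,
\[
\|\bar v\|_{5W^{-1}}\le\sqrt5\,(s+\hat s)\le10s_1 .
\]
Thus $5W^{-1}$ satisfies (\ref{eq:goal}).
\end{proof}

\section{Recursion}\label{sec:recursion}
\subsection{Flat Directions}
A flat direction lets us split the data into two overlapping parts, one of which keeps the target. This is why no condition number appears in our bounds.

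\begin{theorem}\label{thm:list}
Given a set $Y$ of at most $N$ points, we can compute a list of ellipsoids in time $\exp(\ell^{O(1)})$ with the following guarantee. Let $\pi$ be logconcave with nonsingular second moment matrix $M$. Suppose that $Y$ contains an $e^{-2\ell}$-representative set $X_*$ of at least $wN/2$ points, all with $x^TM^{-1}x\le e^{2\ell}$, and that $v$ satisfies (\ref{eq:v}). Then with probability $1-e^{-6\ell}$, some ellipsoid in the list satisfies (\ref{eq:goal}).
\end{theorem}
\begin{proof}
We build a tree of subsets with root $Y$. At each node $U$, repeat the guess of Proposition \ref{prop:node} and add all resulting ellipsoids to the list. If no flat direction of $U$ is found, $U$ is a leaf.

Otherwise take one flat direction $u$. Let $\tau_j=\tau e^{4\ell j}$, and let $a_j$ be the fraction of $U$ with $|u\cdot x|\le\tau_j$. Then $a_0\ge w/8$. Also $a_{m+1}<1$, because $\|u\|_{H_0}=1$ forces $|u\cdot x|\ge e^{-\ell}$ for some point. For an index $j\le m$ chosen below, the children of $U$ are
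\[
U^-=\{x\in U:|u\cdot x|\le\tau_{j+1}\},\qquad U^+=\{x\in U:|u\cdot x|>\tau_j\}.
\]
A child with fewer than $wN/4$ points is discarded.

If $a_m>1-w/8$, take $j=m$, so that $U^+$ is discarded. Otherwise the odds $a_j/(1-a_j)$ lie in $[w/8,8/w]$ for all $j\le m$, and we take $j<m$ at which they at most double. Then $a_{j+1}\le2a_j/(1+a_j)$, which implies $a_{j+1}^2+(1-a_j)^2\le1$. In both cases the children are proper subsets of $U$ whose squared sizes sum to at most $|U|^2$. So the tree has depth less than $N$ and at most $16/w^2$ leaves.

Now follow the target down the tree. If $\|u\|_M\le e^{-\ell}\tau_{j+1}$, move to $U^-$, which loses no point of $X_*$. Otherwise $\tau_j\le e^{-3\ell}\|u\|_M$, and we move to $U^+$. By Fact \ref{fact:borell}, this loses at most a fraction $Ce^{-3\ell}+e^{-2\ell}$ of $X_*$. Each move of the second kind removes at least $wN/8$ points, so there are at most $8/w$ of them. Hence the assumptions of Section \ref{sec:find}, as well as (\ref{eq:v}), hold at every node on the path, and the path ends at a leaf. With probability $1-e^{-6\ell}$, the repeated guess succeeds at all of these nodes. At the leaf it must have produced an ellipsoid satisfying (\ref{eq:goal}).
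\end{proof}

\subsection{Peeling}
We first show that the gap test is sound, however the candidate set was obtained. Since the test uses the whole sample, errors from earlier splits are not amplified.

\begin{lemma}\label{lem:gap}
Assume the conclusions of Lemma \ref{lem:sample}. Algorithm \textsc{Peel} makes at most $e^\ell$ splits. At all times, for each $i\ge1$, some cell contains all but $e^{3\ell}\eta N$ points of $X_i$.
\end{lemma}
\begin{proof}
The shell of an accepted set $S$ has $F_i$-mass at most $8\eta/w^2$. Let $p=F_i(\bar\psi>L_2/3)$. By Fact \ref{fact:borell}, the shell has mass at least $p-p^2\ge\min\{p,1-p\}/2$. So one of the regions $\{\bar\psi\le L_2\}$ and $\{\bar\psi>L_2\}$ has mass at most $24\eta/w^2$, and it contains at most $e^{2\ell}\eta N$ points of $X_i$. There are at most $4/(\eps w)\le e^\ell$ splits, and at each we follow the other side.
\end{proof}

We call this cell the \emph{home} of $F_i$.

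\begin{lemma}\label{lem:isolate}
Assume the conclusions of Lemma \ref{lem:sample}, and let $H'$ enclose $F_i$. Suppose that for each $j\ne i$, including $j=0$, there is $v_j\neq0$ such that all but $2\eta N$ points of $X_j$ have $v_j\cdot x\ge2L_2\|v_j\|_{H'}$. If $H'$ is tried in the last pass of the algorithm, then $F_i$ is recovered, and its home is the home of no other component.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cut}, the set $S=\textsc{Cut}(X,H')$ has at most $3k\eta N$ points outside $X_i$, and at most $2\eta N$ points of $X_i$ have $\bar\psi>L_2/3$. Since $k\le1/w$, the set $S$ is accepted. It contains at least $wN/2$ points of the home $Y$ of $F_i$. No split takes place, so $|Y\setminus S|<\eps wN/4$. Hence $Y$ differs from $X_i$ in at most $\eps wN/2\le\eps|X_i|$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume the conclusions of Lemma \ref{lem:sample}. Call a point of $X$ \emph{misplaced} if it lies on the wrong side of one of the halfspaces that the hypothesis prescribes for its component. By Fact \ref{fact:borell} and Markov's inequality, if $\Delta$ is a large power of $\ell$, then with probability $1-\delta/4$ at most $\eta N$ points are misplaced. We also require $\Delta\ge20\rho L_2$.

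In any pass, consider a cell $Y$ that is a home, and let $i$ be the least index of a component that lives there. Let $v\cdot x$ be the signed distance from $\mu_i$ along the outer normal of $h_i$, measured in standard deviations of $F_i$. Then $\|v\|_{M_i}=1$. Every point of $Y\setminus X_i$ has $v\cdot x\ge\Delta$, except for misplaced points and at most $e^{4\ell}\eta N$ points from the components $1,\dots,i-1$. At most $2\eta N$ points of $X_i$ have $v\cdot x<-\rho$. So (\ref{eq:v}) holds, and Theorem \ref{thm:list} applies with $X_*=X_i\cap Y$.

The list therefore contains $H\succeq M_i$ with $2L_2\|v\|_H\le\Delta$. By Lemma \ref{lem:cut}, the set $\textsc{Cut}(Y,H)$ differs from $X_i$ in at most $e^{5\ell}\eta N\le e^{-14\ell}|X_i|$ points. The subset drawn in step 2 is thus within total variation $1/10$ of a random subset of $X_i$. By Lemma \ref{lem:sample}(iii), with probability $1-e^{-6\ell}$ one of the repetitions gives $M_i\preceq H'\preceq3M_i$.

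For each $j\ne i$, some hyperplane at least $\Delta$ standard deviations of $F_i$ from $\mu_i$ has all of $X_j$, apart from misplaced points, on its far side. We use the boundary of $h_j$ if $1\le j<i$, and that of $h_i$ otherwise. Thus $H'$ satisfies the hypothesis of Lemma \ref{lem:isolate}. By a union bound, with probability $1-\delta/2$ such an $H'$ is tried for every home in every pass. Applied to the last pass, Lemma \ref{lem:isolate} shows that every home has exactly one component, and that this component is recovered.
\end{proof}

\subsection{Pairwise Separation}
The factor $k$ in Theorem \ref{thm:sep} comes from the following lemma. Equally spaced points on a circle show that it is tight up to the logarithm.

\begin{lemma}\label{lem:vertex}
Among $k\ge2$ points with pairwise distances at least $\Delta$, some point has distance at least $c\Delta/(k\sqrt{\log 2k})$ from the convex hull of the others.
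\end{lemma}
\begin{proof}
Let $Z$ be a standard Gaussian. Some point $\mu_i$ maximizes $Z\cdot\mu_i$ with probability at least $1/k$. Let $p=\sum_{j\ne i}\lambda_j\mu_j$ be the point nearest to $\mu_i$ in the hull of the others. The seminorm $\psi(Z)=\sum_j\lambda_j|Z\cdot(\mu_i-\mu_j)|$ has mean at least $\Delta\sqrt{2/\pi}$. When $\mu_i$ is the maximizer, $\psi(Z)=Z\cdot(\mu_i-p)$. So with probability at least $1/(2k)$ we have $\psi(Z)\le\|\mu_i-p\|\sqrt{2\log2k}$. Now apply the last bound in Fact \ref{fact:borell}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Suppose first that $k\le\sqrt\kappa$. In the coordinates where $\Sigma=I$, repeatedly remove the mean given by Lemma \ref{lem:vertex}, using the hyperplane that bisects its shortest segment to the hull of the remaining means. These halfspaces satisfy the hypothesis of Theorem \ref{thm:main}.

Now suppose that $\sqrt\kappa<k$. We construct an additional list of ellipsoids $H'$, to be tried in step 3 of every pass. Lemma \ref{lem:gap} is unaffected, so it is enough that for each $i$ one of them satisfies Lemma \ref{lem:isolate}.

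Write vectors in $\R^d$ as $(b,a)$ with $a\in\R^n$. For an ellipsoid $H$, define the $n\times n$ matrix $H^\flat$ by $\|a\|_{H^\flat}=\min_b\|(b,a)\|_H$. This operation is monotone, and $M_j^\flat=\Sigma_j$. Given $a$ with $\|a\|_\Sigma=1$, choose $j$ minimizing $a\cdot\mu_j$. The vector $v=(-a\cdot\mu_j,a)$ satisfies (\ref{eq:v}) with $Y=X$ and $\pi=F_j$. By Theorem \ref{thm:list}, we can therefore guess a matrix $K=H^\flat$ such that
\[
K\succeq\Sigma/\kappa,\qquad\|a\|_K\le10\rho,\qquad K\preceq40A\Sigma\ \mbox{ on a subspace of codimension at most }r.
\]

Guess such a matrix $K_0$ for an arbitrary $a$, and let $V$ be its subspace. Let $a_1,\dots,a_q$, where $q\le r$, be a $\Sigma$-orthonormal basis of the $\Sigma$-orthogonal complement of $V$. Guess matrices $K_1,\dots,K_q$ for these vectors, guess $\hat\kappa\in[\kappa,2\kappa]$, and put
\[
\hat\Sigma=\hat\kappa(q+1)\Big(\sum_{p=0}^qK_p^{-1}\Big)^{-1}.
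\]
Then $\Sigma\preceq\hat\Sigma\preceq\hat\kappa(q+1)K_p$ for every $p$. Decomposing a vector along $V,a_1,\dots,a_q$ and using the triangle inequality gives $\hat\Sigma\preceq\kappa\ell^{O(1)}\Sigma$.

Fix $i$. By Claim \ref{claim:mean}, guess $\hat\mu$ with $\|\hat\Sigma^{-1/2}(\hat\mu-\mu_i)\|\le B$. Define $H'$ by
\[
\|(b,a)\|_{H'}^2=2(b+a\cdot\hat\mu)^2+(2B^2+1)\|a\|_{\hat\Sigma}^2 .
\]
It encloses $F_i$. For $j\ne i$, choose $a$ with $\|a\|_\Sigma=1$ and $a\cdot(\mu_j-\mu_i)\ge\Delta$, and let $v_j=(-a\cdot\mu_i,a)$. Then $\|v_j\|_{H'}\le\sqrt\kappa\,\ell^{O(1)}$, while all but $2\eta N$ points of $X_j$ have $v_j\cdot x\ge\Delta-\rho$. So Lemma \ref{lem:isolate} applies.
\end{proof}

\section{Lower Bound}\label{sec:lower}
The hard instances place $k$ means on a circle, so closely spaced that none stands out from the hull of the others. Each component is a thin slice of one fixed, rotationally symmetric distribution. The slices depend on a hidden vector $u$, but only through high angular frequencies. Hiding a direction in a periodic pattern is the idea behind \cite{DKS17,BRST}. Using a circle lets us do so with equal weights. Notation in this section is independent of the earlier ones.

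\subsection{The Mixtures}
Write $n=2m+2$ and identify $\R^n$ with the pairs $(z_0,z)\in\mathbb C\times\mathbb C^m$. Put $R=C_1k\Delta$ for a large constant $C_1$, and $\lambda=mR/k$. The hypotheses of Theorem \ref{thm:lower} imply that $m$ is large, that $R\le e^{m/100}$, and that $\lambda^2/R\le m^{-10}$.

Let $\nu$ be the law of
\[
z_0=(R+s)e^{i\theta},\qquad z=z_0\,(p+i\lambda q)/R .
\]
Here $\theta$ is uniform on the circle, and $s\in\R$ and $p,q\in\R^m$ are independent standard Gaussians, conditioned on $s>-R$. For a unit vector $u\in\R^m$, let $z_u=z_0+u\cdot z$. Then
\[
\arg z_u=\theta+\Phi_u,\qquad\Phi_u=\arg(R+u\cdot p+i\lambda\,u\cdot q).
\]
For $l=0,\dots,k-1$, define probability densities with respect to $\nu$ by
\[
f_{u,l}=\sum_{j\in\mathbb Z}e^{-j^2/(2R^2)}\,e^{ij(\theta+\Phi_u-2\pi l/k)} .
\]
Under $f_{u,0}\,\nu$, the angle $\arg z_u$ is a wrapped $N(0,R^{-2})$ variable, independent of $s,p,q$.

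\begin{lemma}\label{lem:slices}
There are logconcave densities $F_{u,l}$ within total variation $e^{-m}$ of $f_{u,l}\,\nu$ whose uniform mixture is $(\Delta,C\lambda^2)$-separated.
\end{lemma}
\begin{proof}
Write $z_u=R+\alpha+i\beta$ and $z=P+i\lambda Q$, and use the affine coordinates $\xi=(\alpha-u\cdot P,\beta,P,Q)$. Then $z_0=R(1+\omega)$, where $\omega=(\alpha-u\cdot P+i(\beta-\lambda u\cdot Q))/R=O(\lambda\|\xi\|/R)$. Put $b=R\arg z_u$. The formulas
\[
s=R(|1+\omega|-1),\qquad b=R\arctan\frac{\beta}{R+\alpha},\qquad p+i\lambda q=\frac{P+i\lambda Q}{1+\omega}
\]
show that
\[
\Psi(\xi):=(s,b,p,q)=\xi+O(\lambda^2\|\xi\|^2/R)\qquad\mbox{for }\|\xi\|\le2m .
\]
The coordinates of $\Psi$, and $\log|1+\omega|$, are given by power series in the real variables $\xi$. These series converge, with the same bounds, on the complex ball of radius $2m$.

Let $F_{u,0}$ have density proportional to $e^{-V}$ on the real ball $\|\xi\|\le m$, where
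\[
V(\xi)=\tfrac12\|\Psi(\xi)\|^2+(2m+1)\log|1+\omega| .
\]
The second term is the Jacobian of the coordinates $(s,\theta,p,q)$. So $F_{u,0}$ is the law of a point with standard Gaussian $\Psi$, conditioned to lie in this ball. The image of the ball under $\Psi$ contains the ball of radius $m-1$. Thus the conditioning and the wrapping together change the law by at most $e^{-m}$.

On the complex ball, $V$ differs from $\frac12\sum_j\xi_j^2$ by $O(m^{-7})$. By Cauchy's estimates, $V$ is convex for real $\|\xi\|\le m$, so $F_{u,0}$ is logconcave. The same bound shows that $\xi$ has mean of norm at most $1$ and covariance between $I/2$ and $2I$. In the linear coordinates $(z_u,z)$, the covariance therefore lies between $cI$ and $\Sigma=C\,\mathrm{diag}(I_2,\lambda^2I_{2m})$, and $|\E z_u|\ge R/2$.

Obtain $F_{u,l}$ by multiplying all complex coordinates by $e^{2\pi il/k}$. This preserves both covariance bounds. The means of $z_u$ under different components are at least $2R/k=2C_1\Delta$ apart, which gives the separation for large $C_1$.
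\end{proof}

\subsection{Correlations}
\begin{lemma}\label{lem:fourier}
If $|u\cdot u'|\le1/2$, then for every integer $j$,
\[
\big|\E_\nu e^{ij(\Phi_u-\Phi_{u'})}\big|\le C\big(e^{-|j|m/(4k)}+e^{-m}\big).
\]
\end{lemma}
\begin{proof}
We may assume $j>0$. Choose a unit vector $h\perp u'$ with $u\cdot h\ge\sqrt3/2$, and write $q=q^\perp+yh$. Condition on $p$ and $q^\perp$, which fixes $\Phi_{u'}$. Except with probability $e^{-m}$, both $|u\cdot p|$ and $|u\cdot q^\perp|$ are at most $m$. In that case
\[
\Phi_u=\arctan(a_0+a_1y),\qquad|a_0|\le2m^2/k,\qquad m/(2k)\le a_1\le2m/k .
\]
On the rectangle $|\mathrm{Re}\,y|\le m$, $0\le\mathrm{Im}\,y\le1$, we have $|a_0+a_1y|\le1/2$. There the derivative of $\arctan$ has real part at least $1/2$, so $\mathrm{Im}\,\Phi_u\ge a_1\,\mathrm{Im}\,y/2$. Move the Gaussian integral over $[-m,m]$ to the other three sides of the rectangle. The top contributes at most $Ce^{-jm/(4k)}$. The vertical sides and the tails $|y|>m$ contribute at most $Ce^{-m^2/2}$.
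\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A random choice gives a set $\mathcal U$ of $\lfloor e^{m/20}\rfloor$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Our family consists of the mixtures of Lemma \ref{lem:slices} for $u\in\mathcal U$; note that $\lambda=C_1m\Delta$.

Let $f_u$ be the average of $f_{u,l}$ over $l$. Only frequencies divisible by $k$ appear in it. Integrating over $\theta$ and using Lemma \ref{lem:fourier}, we get the following bounds in $L^2(\nu)$ for distinct $u,u'\in\mathcal U$:
\begin{align}
\|f_u-1\|^2&\le CR,& |\ip{f_u-1}{f_{u'}-1}|&\le e^{-m/5},\label{eq:c1}\\
\|f_{u,l}\|^2&\le CR,& \ip{f_{u,l}}{f_{u',l'}}&\le Ck/m.\label{eq:c2}
\end{align}
Let $\tau=e^{-m/100}$. Fix the random bits of an algorithm that makes at most $1/\tau$ queries of tolerance $\tau$, and answer every query with its expectation under $\nu$.

Suppose that for some query $g$, there are $J$ vectors $u$ with $\ip{g}{f_u-1}>\tau/2$. Averaging over them and using (\ref{eq:c1}) gives $\tau^2/4\le CR/J+e^{-m/5}$, so $J\le CR/\tau^2$. The same holds for $-g$. By Lemma \ref{lem:slices}, our answers are therefore valid for all but $CR/\tau^3$ members of the family.

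These answers lead to one fixed partition into $k$ parts. Suppose that it has error at most $1/4$ for $u$. Then at least $k/2$ components have half of their mass in their own parts, and one of these parts, $S$, has $\nu(S)\le2/k$. Thus $\ip{1_S}{f_{u,l}}\ge1/3$ for some $l$. If $J$ vectors $u$ lead to the same $S$, then (\ref{eq:c2}) gives
\[
\frac19\le\frac2k\left(\frac{CR}J+\frac{Ck}m\right),
\]
and hence $J\le CR/k$. So the partition is good for at most $CR$ members of the family. Altogether, the algorithm succeeds on a fraction at most $CR\tau^{-3}/|\mathcal U|<1/2$ of the family. Averaging over its random bits completes the proof.
\end{proof}

\section{Conclusion}
A logconcave cluster that is cut off by one hyperplane can be found without labels and without any assumption on the remaining data. For pairwise separated mixtures, this gives a quasi-polynomial algorithm down to essentially the separation at which statistical query algorithms fail. Our running time is quasi-polynomial in the dimension even for constant $w$, and we do not know whether $n^{\mathrm{polylog}(1/w)}$ is possible. The components in our lower bound are close to Gaussian but not exactly so, and it remains open whether the factor $k$ is also needed for Gaussians with unequal covariances.

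\end{document}
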